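# On the Success Probability of Exact Quantum Circuits for Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piatkowski and Zoufal showed that every positive graphical model over $n$ binary variables can be sampled exactly by a quantum circuit that announces its own failures. The success probability $\delta$ of their circuit typically decays exponentially with the number of cliques. We improve the exponent for every model. If the cliques have at most $k$ variables, a circuit of polynomial size prepares the same state exactly with success probability $\delta^{1-1/k}$. Nothing is assumed about degrees, temperature or mixing. For pairwise models, amplification then reduces the cost of a sample from $\delta^{-1}$ to $\delta^{-1/4}$, up to polynomial factors. On a $\chi$-colourable graph, the construction also raises the success probability $\rho$ of rejection sampling from any product proposal to $\rho^{1-1/\chi}$. It uses $2n$ qubits and logarithmic workspace. The proof combines a pseudo-likelihood inequality for sequential sampling with a polynomial hitting time bound that holds even when the Metropolis chain mixes slowly.

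## 1 Introduction

Discrete graphical models describe a high-dimensional distribution through small interacting groups of variables. Their normalizing constant is hard to compute, so learning and inference usually rely on samples. Markov chain methods deliver approximate samples after a mixing time that can be exponential. Rejection methods deliver exact samples, but may discard almost all trials.

Piatkowski and Zoufal [1] gave a quantum method of the second kind. Their main theorem provides an exact circuit for every positive binary model, with one auxiliary qubit per clique. Each of these qubits can report a failure. They ask whether the resulting dependence of the success probability $\delta$ on the number of cliques can be removed.

In this work, we construct exact circuits of polynomial size with success probability at least $\delta^{1-1/k}$, where $k$ is the largest clique size. For fixed $k$, the gain is exponential whenever $\delta$ is exponentially small. We start from a sequential proposal that is good on average but may underweight many states. We then show that a short reversible walk takes every state to one that is not underweighted. Running this walk backwards yields an exact sampler.

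Amplitude amplification [2] reduces the total cost in [1] to $\delta^{-1/2}$, but at polynomial size it raises the success probability only by a polynomial factor. Quantum rejection sampling [3], general Gibbs state preparation [4, 5] and mean-field proposals [6] likewise cost the square root of a classical rejection count. Annealing methods [7, 8] need a spectral gap. Buhrman et al. [9] beat the square root for local Hamiltonians, but prepare low-energy states rather than samples. To our knowledge, no earlier circuit of polynomial size improves the exponent of $\delta$ for all models.

The closest classical work concerns $k$-CNF formulas in which a fraction $\delta$ of the assignments are solutions. Calabro et al. [11] used edge isoperimetry to show that the algorithm of Paturi, Pudlák and Zane [10] finds *some* solution with probability at least $\delta^{1-1/k}$. Its output need not be uniform. We obtain the same exponent for exact sampling with arbitrary weights. Other results bound total running time: Cardinal, Nummenpalo and Welzl [12] sample 2-CNF solutions in time $\delta^{-0.617}$ up to polynomial factors, and a recent preprint [13] counts $k$-CNF solutions in time $2^{o(n)}$.

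We borrow three further ideas. Neal [14] represented Markov transitions as permutations and used them to improve importance sampling. The Cheeger inequality with killing is due to Lawler and Sokal [15]. Fixing one random walk for all starting points is the argument behind universal traversal sequences [16].

## 2 Problem formulation

Logarithms are to base 2, and $x^v$ denotes $x\in\{0,1\}^n$ with coordinate $v$ flipped.

### 2.1 Parametrized family of models

Let $\mathcal C$ be a family of nonempty cliques of a graph $G$ that covers the vertex set $V=\{1,\dots,n\}$. The cliques need not be maximal. A model has $d=\sum_{C}2^{|C|}$ real parameters $\theta_{C,y}$, which are shifted so that $\theta\le0$, as in [1]. Put
$$
\psi_C(y)=e^{\theta_{C,y}},\qquad w(x)=\prod_{C\in\mathcal C}\psi_C(x_C),\qquad Z=\sum_x w(x),\qquad P(x)=\frac{w(x)}Z .
$$
Let $k=\max_C|C|$. We assume $k\ge2$, since otherwise $P$ is a product distribution. Both $n$ and $|\mathcal C|$ are at most $d/2$. We write $b=\lceil\log(d(2+\|\theta\|_\infty))\rceil$, and fix a proper colouring of $G$ with $\chi\le n$ colours.

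### 2.2 Exact state preparation

Circuits consist of arbitrary one- and two-qubit gates. Rotation angles are real numbers, as in [1], and real arithmetic has unit cost when a circuit is compiled.

**Definition 2.1 (Exact circuit).** A circuit $\mathbf C$ is *exact with success probability $p$* if
$$
(\langle0|_{\rm aux}\otimes I)\,\mathbf C\,|0\rangle=\sqrt p\,\sum_x\sqrt{P(x)}\,|x\rangle .
$$

The successful branch of the circuit in [1] multiplies the amplitudes of the uniform superposition by $\sqrt{w(x)}$. Its success probability is therefore
$$
\delta=2^{-n}Z .
$$

Our second benchmark is rejection sampling. Fix any positive product distribution $\mu$ and any $M\ge\max_x w(x)/(2^n\mu(x))$. Rejection sampling with this proposal and bound succeeds with probability
$$
\rho=\delta/M,\qquad\text{and}\qquad \rho P(x)\le\mu(x)\ \text{ for all }x .
$$
For uniform $\mu$ and $M=\max_x w(x)$, we have $\rho\ge2^{-n}$. Our target is
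$$
p_*=\max\{\delta^{1-1/k},\ \rho^{1-1/\chi}\}. \tag{1}
$$

## 3 Main Results

The construction has three parts. First, we define random proposals. Second, we find permutations that carry every state to one to which a proposal gives enough mass. Third, we assemble the circuit. All proofs are in the appendices.

### 3.1 The Proposals

A *proposal* $q$ draws the variables one at a time. For a set $J_v$ of cliques that contain no variable later than $v$, *drawing $x_v$ from $J_v$* means drawing it with probability proportional to $\prod_{C\in J_v}\psi_C(x_C)$. We use three proposals.

- **Uniform.** Every $J_v$ is empty.
- **Random order.** Extend each $C$ to a fixed set $\bar C\supseteq C$ of exactly $k$ vertices. Order $V$ uniformly at random, and draw $x_v$ from $J_v=\{C: v\text{ is the last vertex of }\bar C\}$. This is a weighted form of the procedure in [10].
- **Random colour.** Choose one of the $\chi$ colours uniformly. Draw all variables of the other colours from $\mu$. Then draw each remaining $x_v$ from $J_v=\{C:v\in C\}$.

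Let $\mathrm{PL}(x)=\prod_vP(x_v\mid x_{-v})$ be the pseudo-likelihood [17].

**Theorem 3.1 (Pseudo-Likelihood Bound).** *Let $(a,\eta)=(k,\delta)$ for the random order proposal, and $(a,\eta)=(\chi,\rho)$ for the random colour proposal. For every $x$, the expectation over the order or colour satisfies*
$$
\mathbb E\log q(x)\ \ge\ \log\bigl(\eta^{1-1/a}P(x)\bigr)+\frac1a\log\frac{\mathrm{PL}(x)}{P(x)} .
$$

Appendix A contains the proof. The last term can be very negative at individual states, so the bound does not yet permit rejection sampling. However, an entropy inequality shows that this term cannot be very negative on average over a set with small boundary. The underweighted states therefore cannot trap a random walk.

### 3.2 The Schedule

Let $U$ be a power of two with
$$
\delta/p_*\le U\le1. \tag{2}
$$
Round the factors by setting $E_C(y)=\lfloor-d\log\psi_C(y)\rfloor$, $\tilde\psi_C=2^{-E_C/d}$ and $\tilde w=\prod_C\tilde\psi_C$. Then $w\le\tilde w\le2w$. The circuit will undo this rounding exactly. Define
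$$
\ell(x)=\max\{0,\lceil\log(\tilde w(x)/U)\rceil\},\qquad W(x)=2^{\ell(x)},
$$
and let $\Omega$ be the set of pairs $(x,r)$ with $r\in\{0,\dots,W(x)-1\}$. Since $w(x)\le2^n\delta\le2^nU$, we have $\ell(x)\le n+1$. A proposal $q$ *covers* $x$ if
$$
2^nq(x)\ge W(x)/8 .
$$

A *random move* is the identity with probability $1/2$. Otherwise it is specified by a uniform vertex $v$ and a uniform string $m\in\{0,1\}^{n+1}$, and acts on $(x,r)$ in two steps:

1. XOR the lowest $\ell(x)$ bits of $m$ into $r$.
2. Flip $x_v$ if $r<\min\{W(x),W(x^v)\}$.

Both steps are involutions of $\Omega$, so each move is a permutation.

**Definition 3.2 (Schedule).** A random schedule has $R$ independent rounds. Each round draws a move and, independently, one proposal of each of the three kinds. Number the proposals $q_1,\dots,q_T$, where $T=3R$. Let $\Pi_t$ be the composition of the moves up to and including the round of $q_t$. The schedule is *complete* if, for every $z\in\Omega$, there is a $t$ such that $q_t$ covers the $x$-component of $\Pi_tz$.

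**Theorem 3.3 (Complete Schedules).** *Let $s\ge1$ be an integer and $R=128(n+2)^4(n+3+s)$. For every model and every $U$ as in (2), a random schedule is complete with probability at least $1-2^{-s}$.*

Appendix B contains the proof. The length of the schedule depends neither on $\theta$ nor on the graph.

### 3.3 The Circuit

The circuit uses rounded, subnormalized proposals $\tilde q_t$, defined in Appendix C. They satisfy $\tilde q_t(x)\ge q_t(x)/2$ whenever $q_t$ covers $x$. We say that $(x,r)$ *passes test $t$* if $2^n\tilde q_t(x)\ge W(x)/16$. For a complete schedule, every $z\in\Omega$ has a least index $\tau(z)$ such that $\Pi_{\tau(z)}z$ passes test $\tau(z)$.

To *damp* by $c\le1$ means to multiply the amplitude by $c$ and send the remainder to the failure branch.

> **Algorithm 1.** Exact preparation on registers $t,x,r$, initially zero.
>
> 1. Prepare the uniform superposition over $t\in\{1,\dots,T\}$.
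> 2. Controlled on $t$, prepare $\sum_x\sqrt{\tilde q_t(x)}\,|x\rangle$.
> 3. Apply Hadamard gates to the lowest $\ell(x)$ qubits of $r$.
> 4. Fail unless $(x,r)$ passes test $t$. Damp by $\sqrt{W(x)/(2^{n+4}\tilde q_t(x))}$.
> 5. Apply $\Pi_t^{-1}$ to $(x,r)$.
> 6. XOR $\tau(x,r)$ into $t$, and fail unless the result is zero.
> 7. Apply Hadamard gates to the lowest $\ell(x)$ qubits of $r$.
> 8. Damp by $\sqrt{\tilde w(x)/(UW(x))}$, and by $\sqrt{\psi_C(x_C)/\tilde\psi_C(x_C)}$ for each $C$.

**Theorem 3.4 (Correctness).** *Given $U$ as in (2) and a schedule of the length in Theorem 3.3, Algorithm 1 can be compiled in time $\mathrm{poly}(d,b,s)$ into a circuit with $\mathrm{poly}(d,b,s)$ gates on $2n+O(b+\log s)$ qubits. If the schedule is complete, the circuit is exact with success probability $\delta/(16TU)$.*

This is proved in Appendix C. Amplification removes the factor $16T$ and gives our main result, proved in Appendix D.

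**Theorem 3.5 (Exact Circuits with an Improved Exponent).** *Every graphical model as in Section 2.1 has an exact circuit with $\mathrm{poly}(d,b)$ gates on $2n+O(b)$ qubits and success probability*
$$
p_*=\max\{\delta^{1-1/k},\ \rho^{1-1/\chi}\}.
$$
*More generally, every success probability $p\in[p_*,1]$ is attained with $\sqrt{p/p_*}\,\mathrm{poly}(d,b)$ gates on $2n+O(b)$ qubits. The polynomials and constants are independent of $k$ and $\chi$.*

Table 1 compares the bounds. Since $p_*\ge\max\{\delta,\rho\}$, the success probability is never below either benchmark.

| Method | Success probability at polynomial size | Gates after amplification, up to polynomial factors |
|---|---|---|
| Circuit of [1] | $\delta$ | $\delta^{-1/2}$ |
| Rejection sampling [3, 6] | $\rho$ | $\rho^{-1/2}$ |
| Theorem 3.5 | $p_*$ | $p_*^{-1/2}$ |
| Theorem 3.5, pairwise factors | at least $\delta^{1/2}$ | at most $\delta^{-1/4}$ |
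| Theorem 3.5, three-body factors | at least $\delta^{2/3}$ | at most $\delta^{-1/3}$ |

*Table 1: Exact preparation without assumptions on degrees or temperature.*

## 4 Inference

Compiling Algorithm 1 requires $U$, whose best value depends on the partition function. The circuit itself can be used to find it.

**Theorem 4.1 (Partition Function).** *Given the model, the colouring, $\mu$, $M$ and $\varepsilon\in(0,1)$, a quantum algorithm runs in time $\varepsilon^{-1}p_*^{-1/2}\,\mathrm{poly}(d,b)$ and returns the following, all with probability at least $2/3$:*

- *an estimate of $Z$ with relative error at most $\varepsilon$;*
- *a power of two $U\le1$ with $\delta/p_*\le U\le4\delta/p_*$.*

Appendix E contains the proof. Thus no advice about the model is needed. Up to polynomial factors, finding the circuit costs as much as drawing one amplified sample.

## 5 Limitations

The schedule has length $O(n^5)$. Our circuit is therefore much deeper than the $O(d)$-depth circuit of [1] and is not intended for present hardware. It uses fewer qubits only when $|\mathcal C|$ exceeds $n+O(b)$.

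Compilation is randomized. With probability at most $2^{-s}$, the schedule is incomplete and the circuit may be biased. A complete schedule is exact in every run. Attaining a prescribed success probability exactly, such as $p=1$, uses one angle computed from $\delta$. Exactness of the accepted state does not depend on that angle.

If $\delta$ is far below $2^{-n}$ and $\chi$ is of order $n$, the bound (1) may improve on optimal rejection sampling by only a constant factor. Where subexponential counting algorithms such as [13] apply, they can have lower total cost. They take superpolynomial time, whereas the first statement of Theorem 3.5 concerns one run of polynomial length.

Finally, efficiently constructible circuits cannot have inverse polynomial success probability for all models unless $\mathrm{NP}\subseteq\mathrm{BQP}$. Indeed, give each violated clause of a satisfiable 3-CNF the weight $2^{-n}$. The satisfying assignments then carry at least half of the mass.

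## 6 Conclusion

The factorization of a graphical model can be used to improve the exponent of the success probability of exact state preparation. For cliques of size $k$, circuits of polynomial size achieve $\delta^{1-1/k}$ in place of $\delta$. The underlying walk only has to reach a covered state, so it does not need to mix. It remains open whether this exponent can be attained at nearly linear depth, and whether a smaller exponent is possible at polynomial size.

## A Proof of Theorem 3.1

The claim is equivalent to
$$
\mathbb E\log q(x)\ge\tfrac1a\log\mathrm{PL}(x)+\bigl(1-\tfrac1a\bigr)\log(\eta P(x)). \tag{3}
$$

**Random colour.** A vertex of the chosen colour contributes the factor $P(x_v\mid x_{-v})$ to $q(x)$. Any other vertex contributes $\mu_v(x_v)$. Hence
$$
\mathbb E\log q(x)=\tfrac1\chi\log\mathrm{PL}(x)+\bigl(1-\tfrac1\chi\bigr)\log\mu(x),
$$
and (3) follows from $\mu\ge\rho P$.

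**Random order.** Put $h_C(x)=-\log\psi_C(x_C)\ge0$ and
$$
f(t)=\log\frac2{1+2^{-t}} .
$$
The function $f$ is increasing and concave. It satisfies $f(0)=0$, and $f(-t)\ge-t$ for $t\ge0$.

Fix $x$ and $v$, and let
$$
\alpha=\sum_{C:\,v\in\bar C}h_C(x),\qquad \beta=\sum_{C:\,v\in\bar C}h_C(x^v).
$$
Cliques with $v\in\bar C\setminus C$ contribute equally to both sums. Thus $\log(2P(x_v\mid x_{-v}))=f(\beta-\alpha)$.

Write the corresponding sums over $C\in J_v$ as $\alpha\xi$ and $\beta\zeta$. Here $\xi$ and $\zeta$ are fixed convex combinations of the indicators $I_C=\mathbf 1[C\in J_v]$ with $v\in\bar C$. If $\alpha$ or $\beta$ vanishes, choose its combination arbitrarily. The factor $q_v$ that $v$ contributes to $q(x)$ satisfies $\log(2q_v)=f(\beta\zeta-\alpha\xi)$.

If $v\in\bar C\cap\bar C'$, then
$$
\mathbb E I_C=\frac1k,\qquad \mathbb E[I_CI_{C'}]=\frac1{|\bar C\cup\bar C'|}\ge\frac1{2k-1}\ge\frac1{k^2}.
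$$
Therefore $\mathbb E\xi=\mathbb E\zeta=1/k$, and $\lambda=\mathbb E[\xi\zeta]$ lies in $[1/k^2,1/k]$.

The number $\beta\zeta-\alpha\xi$ is the convex combination of $\beta-\alpha$, $-\alpha$, $\beta$ and $0$ with weights $\xi\zeta$, $\xi(1-\zeta)$, $(1-\xi)\zeta$ and $(1-\xi)(1-\zeta)$. Concavity gives
$$
\begin{aligned}
\mathbb E\log(2q_v)
&\ge\lambda f(\beta-\alpha)+\bigl(\tfrac1k-\lambda\bigr)\bigl(f(\beta)+f(-\alpha)\bigr)\\
&\ge\tfrac1k f(\beta-\alpha)-\bigl(\tfrac1k-\tfrac1{k^2}\bigr)\alpha .
\end{aligned}
$$
The second line uses $f(\beta)\ge f(\beta-\alpha)$ and $f(-\alpha)\ge-\alpha$.

Since every $\bar C$ has $k$ vertices, the values of $\alpha$ sum over $v$ to $-k\log w(x)$. Summing the last inequality yields
$$
n+\mathbb E\log q(x)\ge\tfrac1k\bigl(n+\log\mathrm{PL}(x)\bigr)+\bigl(1-\tfrac1k\bigr)\log w(x).
$$
This is (3), because $2^{-n}w=\delta P$. ∎

## B Proof of Theorem 3.3

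Put $u=w/U$. By (2),
$$
2^{-n}u(x)\le p_*P(x),\qquad \sum_xu(x)\le2^n. \tag{4}
$$
Call $x$ *heavy* if $W(x)\ge2$, and *light* otherwise. We have $u\le W$ everywhere. For heavy $x$, we also have $W(x)<2\tilde w(x)/U\le4u(x)$, and hence $u(x)>1/2$. It follows that
$$
|\Omega|=\sum_xW(x)\le2^n+4\cdot2^n<2^{n+3}.
$$

Let $\kappa(x)$ be the probability that at least one proposal of a round covers $x$. The uniform proposal covers all light states, so $\kappa=1$ on them. For each edge $\{x,y\}$ of the cube, put $c_{xy}=\min\{W(x),W(y)\}$.

**Step 1: isoperimetry.** We show that every set $A$ of heavy states satisfies
$$
\sum_{x\in A}\ \sum_{v:\,x^v\notin A}c_{xx^v}+\sum_{x\in A}W(x)\kappa(x)\ \ge\ \frac1{4(n+2)}\sum_{x\in A}W(x). \tag{5}
$$

Assume $A\ne\emptyset$, and draw $X$ from $\nu=P(\cdot\mid A)$. Since conditioning reduces entropy, the chain rule gives $H(X)\ge\sum_vH(X_v\mid X_{-v})$, a form of Han's inequality [18]. Together with $P\le\nu$ on $A$, this yields
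$$
\mathbb E\log P(X)\le\mathbb E\log\nu(X)\le\sum_v\mathbb E\log\nu(X_v\mid X_{-v}).
$$
For $x\in A$, we have $\nu(x_v\mid x_{-v})=P(x_v\mid x_{-v})$ if $x^v\in A$. Otherwise
$$
\nu(x_v\mid x_{-v})=1=P(x_v\mid x_{-v})\Bigl(1+\frac{u(x^v)}{u(x)}\Bigr).
$$
The ratio $u(x^v)/u(x)$ is at most $2^{n+1}$, and $\log(1+y)\le(n+2)\min\{1,y\}$ for $0\le y\le2^{n+1}$. Consequently
$$
\mathbb E\log\frac{\mathrm{PL}(X)}{P(X)}\ge-(n+2)B,
\qquad
B=\mathbb E\sum_{v:\,X^v\notin A}\min\Bigl\{1,\frac{u(X^v)}{u(X)}\Bigr\}. \tag{6}
$$

Independently of $X$, draw a proposal $q$ of the kind that attains the maximum in (1). Let $Y=\log(2^nq(X)/u(X))$. Theorem 3.1, (4) and (6) give
$$
\mathbb EY\ge-\frac{(n+2)B}{a}\ge-(n+2)B .
$$
On the other hand, $Y\le n+1$ always. If $Y\ge-1$, then $2^nq(X)\ge u(X)/2\ge W(X)/8$, so $q$ covers $X$. Therefore
$$
\mathbb EY\le-1+(n+2)\Pr[Y\ge-1]\le-1+(n+2)\,\mathbb E\kappa(X).
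$$
Thus $B+\mathbb E\kappa(X)\ge1/(n+2)$. Multiply by $\sum_{x\in A}u(x)$. Using $u\le W$ on the left and $u\ge W/4$ on the right gives (5).

**Step 2: the Cheeger argument.** Use the inner product $\langle f,g\rangle=\sum_xW(x)f(x)g(x)$. Let $g$ be a real function that vanishes on light states, and put
$$
\mathcal F(g)=\sum_{\{x,y\}}c_{xy}(g(x)-g(y))^2+\sum_xW(x)\kappa(x)g(x)^2,
$$
where the first sum runs over the edges of the cube. Apply (5) to the sets $\{g^2>\lambda\}$ and integrate over $\lambda\ge0$. This gives the first line of
$$
\begin{aligned}
\frac{\|g\|^2}{4(n+2)}
&\le\sum_{\{x,y\}}c_{xy}\,|g(x)^2-g(y)^2|+\sum_xW(x)\kappa(x)g(x)^2\\
&\le\sqrt{\mathcal F(g)}\,\sqrt{(2n+1)\|g\|^2}.
\end{aligned}
$$
The second line follows from Cauchy–Schwarz, $\kappa\le1$, and $\sum c_{xy}(g(x)+g(y))^2\le2n\|g\|^2$. Hence
$$
\frac{\mathcal F(g)}{2n}\ge\gamma\|g\|^2,\qquad \gamma=\frac1{64(n+2)^4}. \tag{7}
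$$

**Step 3: survival.** After the first step of a nontrivial move, $r$ is uniform on $\{0,\dots,W(x)-1\}$, whatever the history. So from any fixed point of $\Omega$, the $x$-component follows the lazy Metropolis chain with
$$
Q(x,x^v)=\frac1{2n}\min\Bigl\{1,\frac{W(x^v)}{W(x)}\Bigr\}.
$$
The operator $Q$ is self-adjoint with spectrum in $[0,1]$, and
$$
\langle g,(I-Q)g\rangle=\frac1{2n}\sum_{\{x,y\}}c_{xy}(g(x)-g(y))^2 .
$$

Let $K$ be multiplication by $1-\kappa$. For any real $f$, the function $g=Kf$ vanishes on light states and satisfies $f^2\ge(1+\kappa)g^2$ pointwise. Moreover, $\|Qg\|^2\le\langle g,Qg\rangle$. By (7),
$$
\|f\|^2-\|Qg\|^2\ \ge\ \langle g,(I-Q)g\rangle+\langle g,\kappa g\rangle\ \ge\ \gamma\|g\|^2\ \ge\ \gamma\|Qg\|^2 .
$$
Therefore $\|QK\|\le(1+\gamma)^{-1/2}\le2^{-\gamma/2}$.

The trajectory of $(x,r)$ is uncovered in all $R$ rounds with probability $((QK)^R\mathbf 1)(x)$. The expected number of such starting points is
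$$
\langle\mathbf 1,(QK)^R\mathbf 1\rangle\le|\Omega|\,2^{-\gamma R/2}\le2^{-s}.
$$
Markov's inequality completes the proof. ∎

## C Proof of Theorem 3.4

**Rounded proposals.** In each conditional probability of a proposal $q$, replace $\psi_C$ by $\tilde\psi_C$. Then round each conditional probability, including those given by $\mu$, as follows. If it is below $2^{-n-4}$, replace it by zero. Otherwise round it down to an integer power of $2^{1/d}$. Let $\tilde q$ be the product of the resulting factors $\tilde q_v$.

The first replacement lowers the factor of $v$ by a factor of at most $2^{|J_v|/d}$. Each clique lies in at most one $J_v$, so $\sum_v|J_v|\le d/2$. If $q$ covers $x$, every factor of $q(x)$ is at least $2^{-n-3}$, so none is replaced by zero. In that case
$$
\tilde q(x)\ge2^{-1/2-n/d}q(x)\ge q(x)/2 .
$$

If $x_v$ is drawn from $J_v$, its probability of being $1$ before the final rounding is $1/(1+2^{-h/d})$, where
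$$
h=\sum_{C\in J_v}\bigl(E_C|_{x_v=0}-E_C|_{x_v=1}\bigr).
$$
The integer $h$ depends only on earlier variables. For $|h|\ge2d^2$, the smaller probability is rounded to $0$ and the larger to $2^{-1/d}$. So the pair $(\tilde q_v(0),\tilde q_v(1))$ can be read from a table with $O(d^2)$ entries.

**Amplitudes.** We follow the branch in which no failure occurs. After step 3, each $|t,x,r\rangle$ with $(x,r)\in\Omega$ has amplitude $\sqrt{\tilde q_t(x)/(TW(x))}$. The test guarantees that the damping factor in step 4 is at most one. After steps 4 and 5, the state is
$$
\frac1{\sqrt{2^{n+4}T}}\ \sum_{z\in\Omega}\ \sum_{t:\ \Pi_tz\text{ passes test }t}|t\rangle|z\rangle .
$$
By completeness, each inner sum is nonempty. Step 6 keeps exactly its term $t=\tau(z)$ and resets $t$ to zero. The result is
$$
\frac1{\sqrt{2^{n+4}T}}\ \sum_x|x\rangle\sum_{r<W(x)}|r\rangle .
$$
Step 7 maps the inner sum to $\sqrt{W(x)}\,|0\rangle$. All factors in step 8 are at most one, and their product is $\sqrt{w(x)/(UW(x))}$. The final amplitude of $x$ is therefore
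$$
\sqrt{\frac{w(x)}{2^{n+4}TU}}=\sqrt{\frac{\delta}{16TU}}\,\sqrt{P(x)} .
$$

**Reversible arithmetic.** A gate with $j$ controls can be implemented exactly with $\mathrm{poly}(j)$ elementary gates and no extra qubits [19]. Operations controlled on $t$ are implemented separately for each of its $T$ values.

The integers $h$, $d\log\tilde w(x)$ and, when $\tilde q_t(x)>0$, $d\log\tilde q_t(x)$ have $O(b)$ bits. Each is a sum of polynomially many terms, which we compute, add and uncompute one at a time. Zero factors of $\tilde q_t(x)$ are counted separately. The integer $\log U$ also has $O(b)$ bits, since $\delta\le U\le1$. Thus $\ell(x)$ and all tests can be evaluated with $O(b)$ clean work qubits.

Moves are applied in place. Their first step leaves $x$ unchanged. The condition in their second step is invariant under the flip, so it can be uncomputed afterwards.

To compute $\tau$, run through the schedule in place with two counters. After each test, add its outcome to the first counter. Then increment the second counter if the first is still zero. At the end, the second counter holds $\tau-1$. Use it to XOR $\tau$ into $t$, and reverse the run. This takes $O(b+\log T)$ work qubits.

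**Rotations.** We use one failure flag. In step 2, for each vertex in order and each table entry, apply a controlled gate that maps the variable and the flag from $|0\rangle|0\rangle$ to
$$
\Bigl(\sqrt{\tilde q_v(0)}\,|0\rangle+\sqrt{\tilde q_v(1)}\,|1\rangle\Bigr)|0\rangle+\sqrt{1-\tilde q_v(0)-\tilde q_v(1)}\;|0\rangle|1\rangle .
$$
The damping factor in step 4 and the first factor in step 8 have the form $2^{-j/(2d)}$ for a computed integer $j\ge0$. Each is applied exactly by damping by $2^{-2^i/(2d)}$, controlled on bit $i$ of $j$, for every $i$. The remaining factors in step 8 take $d$ controlled rotations, as in [1]. A failed test flips the flag.

After each of these operations on the flag, add the flag to a counter that is large enough never to overflow, as in [20]. The counter ends at zero precisely on the branch in which the flag was zero every time. On that branch, all other auxiliary qubits end at zero as well.

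The register $x$ has $n$ qubits and $r$ has $n+1$. All other registers have $O(b+\log s)$ qubits in total. The gate count and the compilation time are $\mathrm{poly}(d,b,s)$. ∎

## D Proof of Theorem 3.5

Let $U$ be the least power of two that is at least $\delta/p_*$. It satisfies (2), because $p_*\ge\delta$. Theorem 3.3 with $s=1$ provides a complete schedule with $T=O(n^5)$. Theorem 3.4 then gives an exact circuit with success probability $p_0\in[p_*/(32T),\,p_*]$.

We use amplitude amplification in the following form [2]. If a circuit has success amplitude $\sin\varphi$, then $j$ rounds change this amplitude to $\sin((2j+1)\varphi)$ and preserve the accepted state. Each round uses the circuit, its inverse and two multiply controlled phase flips.

Write $p_0=\sin^2\varphi_0$ and $p=\sin^2\varphi_1$, with both angles in $(0,\pi/2]$. Let
$$
j=\lceil\varphi_1/\varphi_0\rceil=O\bigl(\sqrt{Tp/p_*}\bigr).
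$$
Rotate one additional auxiliary qubit to lower the success amplitude to $\sin(\varphi_1/(2j+1))$. After $j$ rounds, the success probability is exactly $p$. ∎

## E Proof of Theorem 4.1

For a guess $D\in[\delta,\min\{1,M\}]$, put
$$
F(D)=\max\{D^{1-1/k},\ (D/M)^{1-1/\chi}\}\in[p_*,1].
$$
Let $U(D)$ be the least power of two that is at least
$$
D/F(D)=\min\{D^{1/k},\ D^{1/\chi}M^{1-1/\chi}\}.
$$
This expression is at most one, increases with $D$, and equals $\delta/p_*$ at $D=\delta$. So $U(D)$ satisfies (2). With a complete schedule, the circuit for $U(D)$ has success probability $(\delta/D)\bar p$, where
$$
\bar p=\frac{D}{16T\,U(D)}\ge\frac{F(D)}{32T}
$$
is known.

Amplitude estimation with $m$ iterations estimates a success probability $p$ to within $2\pi\sqrt p/m+\pi^2/m^2$, with probability at least $8/\pi^2$ [2, Theorem 12]. Hence $O(\varepsilon'^{-1}\sqrt{T/F(D)})$ iterations estimate $\delta$ to within $\varepsilon'D$. Taking the median of $O(s)$ repetitions reduces the error probability to $2^{-s}$.

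Start with $D=\min\{1,M\}$ and $\varepsilon'=1/8$. If the estimate is at most $3D/8$, then $\delta\le D/2$. In that case, halve $D$ and repeat with a fresh schedule. Otherwise $D/4<\delta\le D$, and the search stops. Since $k,\chi\ge2$, the final guess satisfies $U(D)\le4\delta/p_*$. One more estimate with $\varepsilon'=\varepsilon/4$ gives $Z=2^n\delta$ with relative error at most $\varepsilon$.

Each halving reduces $F(D)$ by a factor of at least $\sqrt2$. The costs are therefore bounded by a geometric series, with total $\varepsilon^{-1}p_*^{-1/2}\,\mathrm{poly}(d,b,s)$. There are at most $2+\log(1/\delta)=2^{O(b)}$ estimates. A suitable $s=O(b)$ thus makes all schedules complete and all estimates accurate with probability at least $2/3$. ∎
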